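\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rand}{\textnormal{\textsc{Rand}}}
\newcommand{\Level}{\textnormal{\textsc{Level}}}
\newcommand{\clip}{\operatorname{clip}}

\title{Auction Design for Mixed Auto-bidders:\\ Tight Efficiency Bounds for Randomized Truthful Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prior-free truthful auctions for mixed markets, in which value maximizers with return-on-spend constraints may compete with utility maximizers and the auction sees only the bids. For two bidders and one slot, Mehta (2022) used randomization to lower the price of anarchy (PoA) from 2 to about 1.896. We show that a PoA of $1+1/\sqrt2\simeq 1.707$ is attainable under uniform bidding, and that no truthful auction does better in mixed markets. For $n$ bidders per query and $m$ identical slots, we show that the best PoA of a truthful auction in mixed markets is $2-(1+o(1))\frac{m}{2n}$ as $m/n\to0$. The auction that attains this does not depend on $n$, does not need uniform bidding, and stays below 2 for every $n$ and for arbitrary position factors. Our upper bounds do not assume equilibrium. They require that the spend constraints hold, and that a bidder bids below its value only if its budget is exhausted. Our lower bounds hold at exact equilibria and for non-anonymous auctions. They use utility maximizers, so we make no optimality claim for markets of value maximizers alone.
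\end{abstract}

\section{Introduction}

An auto-bidding agent turns an advertiser's high-level goal into one bid per query. The standard example is target-cost-per-acquisition (tCPA), where the agent maximizes value subject to total spend not exceeding the target-weighted value. Aggarwal, Badanidiyuru and Mehta~\cite{ABM19} showed that such agents can lose half of the optimal liquid welfare under VCG, and no more. Mehta~\cite{Meh22} then showed that VCG is not the best truthful auction. For two bidders and one slot, his randomized auction $\Rand(\alpha,p)$ has a price of anarchy (PoA) of about 1.896 when $\alpha\simeq1.703$ and $p=2/5$.

The proof of that theorem uses very little about the bidders: their spend constraints hold, and their bid multipliers are at least 1. It therefore also covers classical utility maximizers, agents that have not yet converged, and any mixture of these with value maximizers. This matters in the bid-only model, since an auction that cannot see values cannot see objectives either. We ask: \emph{What is the best efficiency that a truthful auction can guarantee in this generality, and how does it depend on the numbers of bidders and slots?}

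\subsection{Results}

We first settle the case of two bidders and one slot. We show ({\bf Theorem~\ref{thm:two}}) that under uniform bidding $\Rand(1+\sqrt2,\frac12)$ has a PoA of at most
\[
1+\frac1{\sqrt2}\simeq1.707 .
\]
This holds in the model of~\cite{Meh22}, and also for mixed markets and for bidders that pace against a budget. The auction belongs to the family of~\cite{Meh22}; the gain comes from a new analysis, which makes very different parameters usable. We then show ({\bf Theorem~\ref{thm:two-lower}}) that no truthful auction has a smaller PoA, already with one value maximizer and one utility maximizer.

We next turn to many bidders and many slots. We define a truthful auction, $\Level$, whose allocation is piecewise linear in the logarithms of the bids. With at most $n$ bidders per query and $m$ identical slots, its PoA is at most
\[
2-\frac{m}{2\max\{n,24m\}+m+3},
\]
and the bound for $m=1$ holds for arbitrary position factors ({\bf Theorem~\ref{thm:many}}). Here the bids need not be uniform. Finally ({\bf Theorem~\ref{thm:many-lower}}), every truthful auction has a PoA of at least $2-(1+o(1))\frac m{2n}$ in mixed markets as $m/n\to0$. So $\Level$ improves on the factor 2 by the largest possible amount, including the leading constant.

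The upper bounds hold for all bid profiles that are \emph{admissible} in the sense of Definition~\ref{def:admissible}, whether or not they are equilibria. The lower bounds are witnessed by exact equilibria without budgets, and they apply to auctions that are non-anonymous, use reserve prices, or withhold slots. They do need utility maximizers to be present. We do not determine the exact optimum for a fixed $n\ge3$.

\subsection{Related Work}

The closest work is~\cite{Meh22}, from which we take the model, the auction $\Rand$, and the idea of bounding welfare by a weighted sum of value and spend. That paper remarks, without proof, that its analysis gives some bound below 2 for a fixed number of bidders. It also shows that anonymous truthful auctions approach 2 as $n\to\infty$, using value maximizers in approximate equilibrium. That result and Theorem~\ref{thm:many-lower} are incomparable. Our lower-bound instances finance a bidder's overbidding by an uncontested query, a device from~\cite{ABM19,Meh22}.

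Liaw, Mehta and Perlroth~\cite{LMP23} obtained a PoA of 1.8 for two value maximizers with a non-truthful randomized first-price auction, and extended the impossibility result to non-truthful auctions. Their allocation rule is linear in the logarithm of the bid ratio. For two bidders and one slot, $\Level$ coincides with their truthful variant $\mathrm{rTruth}(e)$. In general, the rule of $\Level$ is a capped version of the sparsemax map~\cite{MA16} applied to log-bids. Liaw, Mehta and Zhu~\cite{LMZ24} extended the bound 1.8 to budgets, and obtained 2 for any number of bidders. Better bounds are known for first-price formats when value maximizers are \emph{required} to bid uniformly~\cite{DMMZ21,LMZ24}, but uniform bidding is not in general a best response in those formats.

Mixed markets were studied by Balseiro et al.~\cite{BDMMZ21}, who improve on 2 for undominated bids by giving the auction signals of the values (see also~\cite{DMMZ21}). Deng et al.~\cite{DMMZZ24} showed that the first-price auction has a PoA of about $1/0.457$ in mixed markets. We know of no earlier proof of a bound below 2 for a per-query, bid-only auction in mixed markets with three or more bidders per query. Liquid welfare is due to Dobzinski and Paes Leme~\cite{DL14}.

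\section{Preliminaries}

\subsection{Auto-bidding and mixed markets}

There are finite sets $A$ of bidders and $Q$ of queries. Bidder $i$ has value $v_{ij}\ge0$ for query $j$ and a budget $B_i\in(0,\infty]$. We absorb click-through rates and the tCPA target into $v_{ij}$. Each query has slots with position factors $c_1\ge\dots\ge c_s>0$, and a bidder takes at most one slot. We write $x_{ij}$ for the expected position factor that $i$ receives on $j$, and $p_{ij}$ for its expected payment. The case of \emph{$m$ identical slots} is $s=m$ and $c_1=\dots=c_m=1$. Put
\[
V_i=\sum_j v_{ij}x_{ij},\qquad C_i=\sum_j p_{ij},\qquad R_j=\sum_i p_{ij}.
\]
Bidder $i$ is constrained by $C_i\le\min\{B_i,V_i\}$.
\medskip

\noindent{\bf Truthful auctions.} The same auction is run on each query and sees only that query's bids $b$. It is \emph{truthful} if $x_i(b)$ is measurable and non-decreasing in $b_i$, and payments follow Myerson's formula~\cite{Mye81}:
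\begin{equation}\label{eq:myerson}
p_i(b)=b_ix_i(b)-u_i(b),\qquad u_i(b)=\int_0^{b_i}x_i(\beta,b_{-i})\,d\beta .
\end{equation}
Thus $0\le p_i\le b_ix_i$, and bidding $\beta$ maximizes $\beta x_i-p_i$. An equivalent formula is
\begin{equation}\label{eq:threshold}
p_i(b)=\int_0^{x_i(b)}\tau_i(z)\,dz,\qquad \tau_i(z)=\inf\{\beta: x_i(\beta,b_{-i})>z\}.
\end{equation}
We write $R(b)=\sum_ip_i(b)$ for the revenue.
\medskip

\noindent{\bf Equilibrium.} A bid profile is \emph{uniform} if $b_{ij}=\mu_iv_{ij}$ for some multipliers $\mu_i$. In a \emph{mixed market} there are no budgets, and each bidder is either a \emph{value maximizer}, with objective $V_i$, or a \emph{utility maximizer}, with objective $V_i-C_i$. In a truthful auction a multiplier below 1 is weakly dominated for both types. As in~\cite{Meh22}, we exclude such multipliers.

\begin{definition}
An \emph{equilibrium} of a mixed market is a uniform profile with all $\mu_i\ge1$, in which every bidder satisfies $C_i\le V_i$ and no bidder can improve its objective, subject to this constraint, by changing its multiplier.
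\end{definition}

Our upper bounds need much less than this.

\begin{definition}\label{def:admissible}
A bid profile is \emph{admissible} if every bidder $i$ satisfies $C_i\le\min\{B_i,V_i\}$, and every bidder with $V_i<B_i$ bids $b_{ij}\ge v_{ij}$ on all queries.
\end{definition}

Every equilibrium is admissible. So is every profile that respects the constraints and in which bidders go below their values only when they spend their whole budget. The latter is the usual condition on budget pacing~\cite{CKSS22}.
\medskip

\noindent{\bf Liquid welfare and PoA.} The liquid welfare is $\LW=\sum_i\LW_i$, where $\LW_i=\min\{B_i,V_i\}$. Let $x^*$ be a possibly randomized allocation maximizing it, and let $\OPT=\sum_i\OPT_i$ be its liquid welfare. The PoA of an auction is the supremum of $\OPT/\LW$ over mixed markets and their equilibria. A bound for all admissible uniform profiles is in particular a bound on the PoA.

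\subsection{Auction $\Rand(\alpha,\frac12)$}

\begin{definition}[\cite{Meh22}, with $p=1/2$]
Let $\alpha>1$, and let the two bids be $b_1\ge b_2$ with $b_1>0$.
\begin{itemize}
\item If $b_1\ge\alpha b_2$, bidder 1 gets the slot and pays $\frac12(\alpha+\frac1\alpha)b_2$.
\item Otherwise each bidder gets the slot with probability $\frac12$. The expected payments are $p_1=\frac{b_2}{2\alpha}$ and $p_2=\frac{b_1}{2\alpha}$.
\end{itemize}
If all bids are zero, the slot is not allocated.
\end{definition}

These payments are the ones given by~\eqref{eq:myerson}.

\section{The optimal price of anarchy for two bidders}

\subsection{Techniques and Intuition}

Welfare is at least the total spend, and at least the value delivered to the bidders chosen by $x^*$. The analysis in~\cite{Meh22} combines these two bounds with weights that are the same for all bidders. But a uniform bidder has a single multiplier, so its weights may depend on that multiplier. A bidder with a small multiplier never pays much more than its value on any query, and we account for it by value alone. For a bidder with a large multiplier we use the spend constraint. Such a bidder is easy to account for, because its values are far below its bids and hence small relative to the revenue.

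\subsection{Bounding the PoA}

\begin{theorem}\label{thm:two}
Suppose that each query has one slot and at most two positive bids. Under $\Rand(1+\sqrt2,\frac12)$, every admissible uniform profile satisfies $\OPT\le(1+1/\sqrt2)\,\LW$.
\end{theorem}

\begin{proof}
Let $\alpha=1+\sqrt2$ and $\lambda=1/\sqrt2$. We use the identities
\[
\alpha\lambda=1+\lambda,\qquad \frac\lambda\alpha=1-\lambda,\qquad 1+\frac1\alpha=\frac12\Bigl(\alpha+\frac1\alpha\Bigr)=\frac1\lambda .
\]

\noindent{\bf A single query.} Consider a bidder with bid $b$, allocation $x$ and payment $p$ on a query with revenue $R$. We claim that
\begin{align}
b\bigl(1-(1+\lambda)x\bigr)&\le\lambda(R-p),\label{eq:local1}\\
b(1-x)&\le\alpha\lambda R.\label{eq:local2}
\end{align}
Both are trivial if $b=0$ or $x=1$. If $b>0$ and $x=0$, then $p=0$ and $R=b/\lambda$, so both hold. The remaining case is $x=\frac12$, with an opposing bid $b'>b/\alpha$. Then $\lambda(R-p)=\frac{\lambda b}{2\alpha}=\frac{(1-\lambda)b}2$, which gives~\eqref{eq:local1} with equality. Also $\alpha\lambda R=\frac\lambda2(b+b')\ge\frac{\lambda b}2(1+\frac1\alpha)=\frac b2$, which is~\eqref{eq:local2}.
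\medskip

\noindent{\bf A single bidder.} We show that every bidder $i$ satisfies
\begin{equation}\label{eq:bidder}
(1+\lambda)\LW_i-\lambda C_i\ \ge\ \OPT_i-\lambda\sum_jx^*_{ij}R_j .
\end{equation}
If $V_i\ge B_i$, the left side is at least $B_i\ge\OPT_i$. So assume $V_i<B_i$. Then $\LW_i=V_i$ and $v_{ij}\le b_{ij}$ for all $j$. Since $\OPT_i\le\sum_jx^*_{ij}v_{ij}$, it suffices to prove that
\begin{equation}\label{eq:bidder2}
(1+\lambda)V_i-\lambda C_i\ \ge\ \sum_j\max\{0,\ v_{ij}-\lambda R_j\}.
\end{equation}
\begin{enumerate}
\item Suppose $\mu_i\le\alpha$. On each query,
\[
(1+\lambda)v_{ij}x_{ij}=\alpha\lambda v_{ij}x_{ij}\ge\lambda b_{ij}x_{ij}\ge\lambda p_{ij}.
\]
Also $v_{ij}(1-(1+\lambda)x_{ij})\le\lambda(R_j-p_{ij})$. This is trivial if the left side is negative, and otherwise follows from~\eqref{eq:local1} and $v_{ij}\le b_{ij}$. Together these give
\[
(1+\lambda)v_{ij}x_{ij}-\lambda p_{ij}\ge\max\{0,\ v_{ij}-\lambda R_j\},
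\]
and summing over $j$ gives~\eqref{eq:bidder2}.
\item Suppose $\mu_i>\alpha$. Since $C_i\le V_i$, the left side of~\eqref{eq:bidder2} is at least $V_i$. Since $v_{ij}\le b_{ij}/\alpha$, inequality~\eqref{eq:local2} gives $v_{ij}x_{ij}\ge v_{ij}-\lambda R_j$. Also $v_{ij}x_{ij}\ge0$, so summing over $j$ again gives~\eqref{eq:bidder2}.
\end{enumerate}

\noindent{\bf Bounding the welfare.} Sum~\eqref{eq:bidder} over $i$. We have $\sum_ix^*_{ij}\le1$ and $\sum_iC_i=\sum_jR_j$, so $(1+\lambda)\LW\ge\OPT$.
\end{proof}

\subsection{A matching lower bound}

We first show that a bound on the PoA forces an inequality at every bid vector. We state this for $m$ slots, since it is used again in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:necessary}
Suppose a truthful auction for $n$ bidders and $m$ identical slots has PoA at most $1+\lambda$. Then for all $b\in(0,\infty)^n$ and all sets $J$ of at most $m$ bidders,
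\begin{equation}\label{eq:necessary}
\sum_{i\in J}b_i\bigl(1-(1+\lambda)x_i(b)\bigr)\ \le\ \lambda\sum_{k\notin J}p_k(b).
\end{equation}
The proof uses only markets in which the bidders in $J$ maximize utility and the others maximize value, and markets in which just one bidder has a positive value.
\end{lemma}

\begin{proof}
Let $\pi_k(H)$ and $q_k(H)$ be the allocation and payment of bidder $k$ when it bids $H$ and all others bid 0. The function $\pi_k$ is non-decreasing. Its limit is positive, since otherwise a query valued only by $k$ would give infinite PoA. By~\eqref{eq:myerson},
\[
\frac{q_k(H)}H=\pi_k(H)-\frac1H\int_0^H\pi_k\ \longrightarrow\ 0 .
\]
Put $q(H)=1+\sum_kq_k(H)$ and $T=\lceil\sqrt{Hq(H)}\,\rceil$. As $H\to\infty$ we have $T\to\infty$, $q(H)=o(T)$ and $T=o(H)$.
\medskip

\noindent{\bf Constructing the instance.} We specify the bids first and the values afterwards. Call $k\notin J$ a \emph{paying} bidder if the function $p_k$ is not identically zero. The queries are:
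\begin{itemize}
\item $T$ queries with bid vector $b$;
\item for each $k\notin J$, a private query on which $k$ bids $H$ and all others bid 0;
\item for each paying bidder $k$, one query with a fixed bid vector at which $p_k>0$.
\end{itemize}
Each bidder's values are its bids divided by a multiplier, chosen as follows.

A bidder $i\in J$ is a utility maximizer with $\mu_i=1$. By truthfulness it satisfies its constraint and is best responding.

A paying bidder $k$ is a value maximizer. Let $W_k=\sum_jb_{kj}x_{kj}$ and $\mu_k=W_k/C_k$, where $C_k>0$ by construction. Then $V_k=C_k$. For large $H$ we have $\mu_k>1$, because $W_k-C_k\ge\int_0^H\pi_k>0$. Consider a deviation with value $V'$ and spend $C'\le V'$. Truthfulness gives
\[
(\mu_k-1)V_k=\mu_kV_k-C_k\ \ge\ \mu_kV'-C'\ \ge\ (\mu_k-1)V',
\]
so $k$ is best responding.

Any other bidder $k\notin J$ is a value maximizer that never pays. By~\eqref{eq:myerson} its allocation is the same for all of its positive bids, so any positive multiplier is a best response. We take $\mu_k\ge1$ large enough that $V_k\le1$.
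\medskip

\noindent{\bf Welfare.} The profile is an equilibrium, and
\[
\LW=T\Bigl(\sum_{i\in J}b_ix_i(b)+\sum_{k\notin J}p_k(b)\Bigr)+o(T).
\]
Alternatively, give every bidder in $J$ a slot on each of the first $T$ queries, and give each private query to its bidder. For a paying bidder, $W_k\le H+O(T)$, so its private query is worth
\[
\frac H{\mu_k}=C_k\cdot\frac H{W_k}\ge(1-o(1))\,T\,p_k(b).
\]
Hence $\OPT\ge T\bigl(\sum_{i\in J}b_i+\sum_{k\notin J}p_k(b)\bigr)-o(T)$. Divide the inequality $\OPT\le(1+\lambda)\LW$ by $T$ and let $H\to\infty$ to obtain~\eqref{eq:necessary}.
\end{proof}

\begin{theorem}\label{thm:two-lower}
Every truthful auction for two bidders and one slot has PoA at least $1+1/\sqrt2$ in mixed markets.
\end{theorem}

\begin{proof}
Suppose the PoA is at most $1+\lambda$ with $\lambda>0$, and put $\alpha=1+1/\lambda$. We show that $\alpha\le1+\sqrt2$, which is equivalent to $\lambda\ge1/\sqrt2$.
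\medskip

\noindent{\bf Averaging over identities and scales.} Let $X_i(\beta,\beta')$ be the allocation of bidder $i$ when it bids $\beta$ against $\beta'$. Fix $T>0$. Draw $i$ uniformly from $\{1,2\}$, and independently draw $\ln t$ uniformly from $[0,T]$. Define
\[
f(z)=\E\,X_i(tz,t),\qquad g(z)=\E\,X_{3-i}(t,tz),\qquad F(z)=\int_0^zf .
\]
There is one slot, so $f(z)+g(z)\le1$. The quantities $g(z)$ and $f(1/z)$ average the same $[0,1]$-valued function of $\ln t$ over two intervals of length $T$ that differ by a shift of $\ln z$. Therefore
\begin{equation}\label{eq:shift}
|g(z)-f(1/z)|\le\frac{|\ln z|}T .
\end{equation}
Apply Lemma~\ref{lem:necessary} to the vector in which $i$ bids $tz$ and its opponent bids $t$, with $J=\{3-i\}$. Divide by $\lambda t$ and take expectations. By~\eqref{eq:myerson} we have $\E[p_i/t]=zf(z)-F(z)$, so
\begin{equation}\label{eq:averaged}
zf(z)-F(z)+\alpha g(z)\ \ge\ \alpha-1\qquad\text{for all }z>0 .
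\end{equation}

\noindent{\bf Combining the constraints.} At $z=\alpha$, inequality~\eqref{eq:averaged} and $f+g\le1$ give $F(\alpha)\le1$. Next integrate~\eqref{eq:averaged} against $dz/z^2$ over $[1/\alpha,\alpha]$. Almost everywhere, $(zf-F)/z^2$ is the derivative of $F(z)/z$, and $f(1/z)/z^2$ is the derivative of $-F(1/z)$. Using~\eqref{eq:shift}, we get
\begin{align*}
(\alpha-1)\Bigl(\alpha-\frac1\alpha\Bigr)
&\le\frac{F(\alpha)}\alpha-\alpha F(1/\alpha)+\alpha\bigl(F(\alpha)-F(1/\alpha)\bigr)+O(1/T)\\
&\le\alpha+\frac1\alpha+O(1/T),
\end{align*}
where the implied constant depends only on $\alpha$. Letting $T\to\infty$ gives $\alpha^2-2\alpha-1\le0$, that is, $\alpha\le1+\sqrt2$.
\end{proof}

\section{An improved price of anarchy with many bidders and slots}

\subsection{Intuition}

With many bidders, a uniform lottery among the high bids is a poor choice. Its participants pay only the entry price, so the revenue barely covers the value of a bidder that just misses it. Instead we let the allocation grow gradually above a common entry price $P$. It grows fast enough that no bidder's unserved bid $b_i(1-x_i)$ exceeds $P$. Later units of probability then cost more than $P$, and the average price of a slot exceeds $P$ by a factor of about $1+\frac m{2n}$. The main difficulty is that $P$ falls when a bidder lowers its bid, which reduces the Myerson payment.

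\subsection{Auction $\Level$}

Let $\clip(y)=\min\{1,\max\{0,y\}\}$, and set $\ln0=-\infty$.

\begin{definition}
The auction $\Level_m$ for $m$ identical slots is as follows. If at most $m$ bids are positive, each positive bidder gets a slot. Otherwise let $\theta$ be the smallest solution of
\[
\sum_i\clip(\ln b_i-\theta)=m,
\]
and set $x_i=\clip(\ln b_i-\theta)$. Payments are given by~\eqref{eq:myerson}.

For position factors $c_1\ge\dots\ge c_s>c_{s+1}=0$, put $w_m=c_m-c_{m+1}$. Let $x^{(m)}$ and $p^{(m)}$ be the allocation and payments of $\Level_m$. The auction $\Level$ has allocation $\sum_mw_mx^{(m)}$ and payments $\sum_mw_mp^{(m)}$.
\end{definition}

Raising $b_i$ cannot decrease $\theta$. So it cannot increase anyone else's allocation, and it cannot decrease $x_i$. Thus $\Level_m$ is truthful, and so is $\Level$, by linearity of~\eqref{eq:myerson}.

The allocation can be realized by a lottery over assignments. Indeed, set $c_r=0$ for $r>s$. For every set $J$ of bidders,
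\[
\sum_{i\in J}x_i\le\sum_mw_m\min\{m,|J|\}=c_1+\dots+c_{|J|}.
\]
The non-negative vectors satisfying these inequalities form a polymatroid. By the greedy description of its vertices~\cite{Edm70}, each vertex assigns some top slots to distinct bidders.

\begin{lemma}\label{lem:level}
Suppose at most $n$ bids are positive. Let $N=\max\{n,24m\}$ and $\lambda_m=\frac{2N+3}{2N+m+3}$. In $\Level_m$, every bidder $i$ satisfies
\[
b_i(1-x_i)\le\frac{\lambda_m}m\,R .
\]
\end{lemma}

\begin{proof}
If at most $m$ bids are positive, the left side is 0. Otherwise let $P=e^\theta$. If $x_i<1$ then $b_i\le Pe^{x_i}$, and $e^x(1-x)\le1$ for all $x$. Hence $b_i(1-x_i)\le P$ for every $i$. It remains to show that
\begin{equation}\label{eq:gain}
\frac RP\ \ge\ m+\frac{m^2}{2N+3}=\frac m{\lambda_m}.
\end{equation}

\noindent{\bf From demand to payments.} Fix $i$ with $x_i>0$, and let
\[
h(y)=\sum_{l\ne i}\clip(\ln b_l-y).
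\]
This function is continuous, piecewise linear and non-increasing, and $h(\theta)=m-x_i$. Suppose that for some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
h(\theta-r/\kappa)\ge m-x_i+r\qquad\text{for all }r\in[0,x_i].
\end{equation}
Let $0\le z<x_i$, and suppose a bid $\beta$ gives $i$ an allocation $x'>z$, with level $\theta'$. Then $h(\theta')=m-x'<m-z$. By~\eqref{eq:kappa} with $r=x_i-z$, this forces $\theta'>\theta-(x_i-z)/\kappa$. Also $\ln\beta\ge\theta'+x'>\theta'+z$. Therefore $\tau_i(z)\ge P\exp\bigl(z-(x_i-z)/\kappa\bigr)$, and~\eqref{eq:threshold} gives
\begin{equation}\label{eq:pay}
\frac{p_i}P\ \ge\ \int_0^{x_i}\exp\Bigl(z-\frac{x_i-z}\kappa\Bigr)\,dz .
\end{equation}

\noindent{\bf A bound for every bidder.} Condition~\eqref{eq:kappa} always holds with $\kappa=1$. To see this, note first that $h(y)>m-1$ for all $y<\theta$. If $x_i<1$ this follows from monotonicity, and if $x_i=1$ it follows from the minimality of $\theta$. Wherever $h$ is not an integer, one of its terms is strictly between 0 and 1, so its slope is at most $-1$. Thus, as $y$ decreases from $\theta$, the function $h$ grows at rate at least 1 until it reaches $m$. This is~\eqref{eq:kappa}. Now~\eqref{eq:pay} gives $p_i/P\ge\sinh x_i\ge x_i+x_i^3/6$. In particular $p_i/P\ge x_i$, and
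\begin{equation}\label{eq:large}
\frac{p_i}P\ge x_i+\frac{x_i}{24}\qquad\text{if }x_i\ge\tfrac12 .
\end{equation}

\noindent{\bf A bound for small shares.} Let $I=\{i:0<x_i<\frac12\}$, and put $k=|I|$ and $\sigma=\sum_{i\in I}x_i$.

Suppose first that $k\le2$. Then $\sigma<1$. So $m-\sigma$ exceeds $m-1$ and is a non-empty sum of shares that are each at least $\frac12$. Hence $m-\sigma\ge m/2$. By~\eqref{eq:large}, $R/P-m\ge m/48$. This proves~\eqref{eq:gain}, since $2N\ge48m$.

Suppose now that $k\ge3$, and let $i\in I$. Lowering $\theta$ by $r/(k-1)<\frac12$ raises the term of each of the other $k-1$ members of $I$ by exactly that amount. So~\eqref{eq:kappa} holds with $\kappa=k-1$. Using $e^y\ge1+y$ in~\eqref{eq:pay}, we get
\[
\frac{p_i}P\ge x_i+\frac{k-2}{2(k-1)}\,x_i^2 .
\]
Sum these bounds, use $\sum_{i\in I}x_i^2\ge\sigma^2/k$, and add~\eqref{eq:large} for the large shares. This gives
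\[
\frac RP-m\ \ge\ \frac{k-2}{2k(k-1)}\,\sigma^2+\frac{m-\sigma}{24}.
\]
The coefficient of $\sigma^2$ is at least $\frac1{2N+3}$. For $k\ge6$ this follows from $k\le N$ and
\[
(k-2)(2k+3)-2k(k-1)=k-6\ge0 .
\]
For $k=3,4,5$ the coefficient is at least $\frac3{40}$, while $N\ge24$. Moreover $m+\sigma\le2m\le\frac{2N+3}{24}$, so $\frac{m-\sigma}{24}\ge\frac{m^2-\sigma^2}{2N+3}$. Adding the two terms gives~\eqref{eq:gain}.
\end{proof}

\subsection{Bounding the PoA}

\begin{theorem}\label{thm:many}
Suppose that each query has at most $n$ positive bids. Under $\Level$, every admissible profile, uniform or not, satisfies
\[
\frac\OPT\LW\ \le\ 2-\frac1{2\max\{n,24\}+4}
\]
for arbitrary position factors. With $m$ identical slots it satisfies
\[
\frac\OPT\LW\ \le\ 2-\frac m{2\max\{n,24m\}+m+3}.
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be the largest $\lambda_m$ over all $m$ with $w_m>0$. Since $\max\{n,24m\}\le m\max\{n,24\}$, we have $\lambda_m\le\lambda_1$. So both claims follow from $\OPT\le(1+\lambda)\LW$, which we now prove.

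Write $y_+=\max\{y,0\}$. Every bidder satisfies
\begin{equation}\label{eq:regret}
\OPT_i\le\LW_i+\sum_jb_{ij}(x^*_{ij}-x_{ij})_+ .
\end{equation}
Indeed, if $V_i\ge B_i$ then $\OPT_i\le\LW_i$. Otherwise $\LW_i=V_i$ and $v_{ij}\le b_{ij}$ for all $j$.

Fix a query and drop the index $j$. Let $a^{(m)}_i$ be the probability that the optimal allocation puts $i$ in one of the top $m$ slots. Then $x^*_i=\sum_mw_ma_i^{(m)}$ and $\sum_ia_i^{(m)}\le m$. Let $R^{(m)}$ be the revenue of $\Level_m$. For $a,x\in[0,1]$ we have $(a-x)_+\le a(1-x)$. Lemma~\ref{lem:level} therefore gives
\[
\sum_ib_i(x_i^*-x_i)_+\le\sum_mw_m\sum_ia_i^{(m)}b_i\bigl(1-x_i^{(m)}\bigr)\le\sum_mw_m\lambda_mR^{(m)}\le\lambda R .
\]
Summing~\eqref{eq:regret} over $i$ yields $\OPT\le\LW+\lambda\sum_jR_j$. Finally, $\sum_jR_j=\sum_iC_i\le\LW$.
\end{proof}

\section{An impossibility result with many bidders}\label{sec:lower}

\subsection{Intuition}

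Suppose all $n$ bids equal 1, so that a typical bidder has a share of $m/n$. Suppose also that the PoA is $1+\lambda$. By Lemma~\ref{lem:necessary}, a bidder that lowers its bid to $z$ must keep a share of roughly $z-\lambda R/m$. By truthfulness this share becomes a discount for a bidder that bids 1. The discounts lower $R$, which raises the required shares, which lowers $R$ further. This feedback is stable only if $1-\lambda$ is at most about $\frac m{2n}$. The revenue may change when a bidder lowers its bid, so we lower the bids one at a time and let these changes telescope.

\subsection{Proving the bound}

\begin{theorem}\label{thm:many-lower}
Let $m,L\ge1$ and $n>5m+L$ be integers. In mixed markets, every truthful auction for $n$ bidders and $m$ identical slots has PoA at least
\[
2-\Bigl(1+\frac6L\Bigr)\frac m{2(n-5m-L)} .
\]
Consequently the best PoA of a truthful auction is $2-(1+o(1))\frac m{2n}$ as $m/n\to0$.
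\end{theorem}

\begin{proof}
Let the PoA be $1+\lambda$. We may assume $\lambda<1$. With $u_i$ as in~\eqref{eq:myerson}, define
\[
e_i(b)=b_i\bigl(1-x_i(b)\bigr)-\lambda u_i(b).
\]
Add $\lambda\sum_{i\in J}p_i(b)$ to both sides of~\eqref{eq:necessary}. This gives $\sum_{i\in J}e_i(b)\le\lambda R(b)$ whenever $|J|=m$. Averaging over the $m$-element subsets of a set $D$, we obtain
\begin{equation}\label{eq:avg-e}
\frac1{|D|}\sum_{i\in D}e_i(b)\le\frac{\lambda R(b)}m\qquad\text{whenever }|D|\ge m .
\end{equation}

\noindent{\bf The random bids.} Put $\eta=m/(n-2m-L)$, so that $m/n\le\eta<1/3$. For $m\le K\le m+L$, define a distribution $\mathcal D_K$ on bid vectors as follows. Choose a uniformly random set $D$ of $K$ bidders. Their bids are independent and uniform on $[1-\eta,1]$, and everyone else bids 1. Let
\[
d_K=1-\frac1m\,\E_{b\sim\mathcal D_K}R(b).
\]
We claim that
\begin{equation}\label{eq:d-range}
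0\le d_K\le3\eta .
\end{equation}
The first inequality holds because $R\le\sum_ib_ix_i\le m$. For the second, $u_i\le b_ix_i\le x_i$ implies $e_i\ge1-\eta-2x_i$. Applying~\eqref{eq:avg-e} to the set of all bidders gives $R/m\ge1-\eta-2m/n\ge1-3\eta$.
\medskip

\noindent{\bf Lowering one more bid.} Let $m\le K<m+L$. Draw $(D,b)$ as in $\mathcal D_K$, choose $i\notin D$ uniformly, and put $\bar u=\E\,u_i(b)$. By~\eqref{eq:myerson}, $R(b)\le m-\sum_{l\notin D}u_l(b)$. Hence
\begin{equation}\label{eq:d-u}
d_K\ \ge\ \frac{n-K}m\,\bar u\ \ge\ \Bigl(1+\frac1\eta\Bigr)\bar u .
\end{equation}
Obtain $b'$ from $b$ by replacing $b_i=1$ with an independent uniform draw from $[1-\eta,1]$. Then $b'$ has distribution $\mathcal D_{K+1}$. Given $b'$ and the set $D\cup\{i\}$, the bidder $i$ is uniform in that set. So~\eqref{eq:avg-e} gives
\[
\E\,e_i(b')\le\lambda(1-d_{K+1}).
\]
On the other hand, $\E\,b'_i=1-\eta/2$ and $u_i(b')\le u_i(b)$, and
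\[
\E\,x_i(b')=\frac1\eta\,\E\int_{1-\eta}^1x_i(z,b_{-i})\,dz\le\frac{\bar u}\eta .
\]
Together with~\eqref{eq:d-u}, these give
\[
\E\,e_i(b')\ \ge\ 1-\frac\eta2-\frac{\bar u}\eta-\bar u\ \ge\ 1-\frac\eta2-d_K .
\]
Comparing the two bounds on $\E\,e_i(b')$ and using~\eqref{eq:d-range}, we get
\[
d_K-d_{K+1}\ \ge\ (1-\lambda)(1-d_{K+1})-\frac\eta2\ \ge\ (1-\lambda)(1-3\eta)-\frac\eta2 .
\]

\noindent{\bf Telescoping.} Sum this over $K=m,\dots,m+L-1$. By~\eqref{eq:d-range} the left side sums to at most $3\eta$. Therefore
\[
1-\lambda\ \le\ \Bigl(\frac12+\frac3L\Bigr)\frac\eta{1-3\eta}=\Bigl(1+\frac6L\Bigr)\frac m{2(n-5m-L)},
\]
which is the stated bound. For the last claim, take $L=\lceil\sqrt n\,\rceil$ and compare with Theorem~\ref{thm:many}.
\end{proof}

\begin{thebibliography}{DMMZZ24}

\bibitem[ABM19]{ABM19}
Gagan Aggarwal, Ashwinkumar Badanidiyuru, and Aranyak Mehta.
\newblock Autobidding with constraints.
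\newblock In {\em WINE}, pages 17--30, 2019.

\bibitem[BDMMZ21]{BDMMZ21}
Santiago Balseiro, Yuan Deng, Jieming Mao, Vahab Mirrokni, and Song Zuo.
\newblock Robust auction design in the auto-bidding world.
\newblock In {\em NeurIPS}, 2021.

\bibitem[CKSS22]{CKSS22}
Vincent Conitzer, Christian Kroer, Eric Sodomka, and Nicolas Stier-Moses.
\newblock Multiplicative pacing equilibria in auction markets.
\newblock {\em Operations Research}, 70(2), 2022.

\bibitem[DL14]{DL14}
Shahar Dobzinski and Renato Paes Leme.
\newblock Efficiency guarantees in auctions with budgets.
\newblock In {\em ICALP}, pages 392--404, 2014.

\bibitem[DMMZ21]{DMMZ21}
Yuan Deng, Jieming Mao, Vahab Mirrokni, and Song Zuo.
\newblock Towards efficient auctions in an auto-bidding world.
\newblock In {\em The Web Conference}, pages 3965--3973, 2021.

\bibitem[DMMZZ24]{DMMZZ24}
Yuan Deng, Jieming Mao, Vahab Mirrokni, Hanrui Zhang, and Song Zuo.
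\newblock Efficiency of the first-price auction in the autobidding world.
\newblock In {\em NeurIPS}, 2024. arXiv:2208.10650.

\bibitem[Edm70]{Edm70}
Jack Edmonds.
\newblock Submodular functions, matroids, and certain polyhedra.
\newblock In {\em Combinatorial Structures and Their Applications}, pages 69--87, 1970.

\bibitem[LMP23]{LMP23}
Christopher Liaw, Aranyak Mehta, and Andres Perlroth.
\newblock Efficiency of non-truthful auctions in auto-bidding: The power of randomization.
\newblock In {\em The Web Conference}, 2023. arXiv:2207.03630.

\bibitem[LMZ24]{LMZ24}
Christopher Liaw, Aranyak Mehta, and Wennan Zhu.
\newblock Efficiency of non-truthful auctions in auto-bidding with budget constraints.
\newblock In {\em The Web Conference}, 2024. arXiv:2310.09271.

\bibitem[MA16]{MA16}
Andr\'e F.~T. Martins and Ram\'on Fernandez Astudillo.
\newblock From softmax to sparsemax: A sparse model of attention and multi-label classification.
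\newblock In {\em ICML}, 2016.

\bibitem[Meh22]{Meh22}
Aranyak Mehta.
\newblock Auction design in an auto-bidding setting: Randomization improves efficiency beyond {VCG}.
\newblock In {\em The Web Conference}, pages 173--181, 2022. arXiv:2204.10956.

\bibitem[Mye81]{Mye81}
Roger Myerson.
\newblock Optimal auction design.
\newblock {\em Mathematics of Operations Research}, 6(1):58--73, 1981.

\end{thebibliography}

\end{document}
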